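# THE OPTIMAL EXPONENT AND THE EXACT TURNPIKE PROPERTY IN RELAXED CONTROL OF LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study relaxed control problems for controllable linear systems, with superlinear costs on the control and on an observable output. The control cost may be nonconvex. The output cost has a strict supporting plane and a positive definite Hessian at the steady state. Suppose that the convex envelope of the control cost is twice differentiable at the steady control, and that the determinant $\Delta$ of the linearized optimality system is not identically zero. If the whole state is observed, we prove that the optimal turnpike exponent of the state and the adjoint is the distance from the roots of $\Delta$ to the imaginary axis. If the envelope is flat along the kernel of its Hessian and grows quadratically away from it, the same formula holds under partial observation for the adjoint, the output and a quotient of the state. Under this flatness condition, the turnpike is reached in finite time if and only if $\Delta$ is constant.

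**Mathematics Subject Classification.** 49J15, 49K15, 49J45.

## 1. Introduction

An optimal control problem has a turnpike when its long-horizon solutions spend most of their time near a solution of the associated static problem. The notion arose in economics [1]; see [16] for a survey. It allows one to replace the middle of an optimal trajectory by a steady state. One then wants to know how fast the error decays, and whether it can vanish altogether.

For linear systems with quadratic costs, Porretta and Zuazua [10] bounded this error by a multiple of
$$e_\lambda(t)=e^{-\lambda t}+e^{-\lambda(T-t)}$$
for some $\lambda>0$. Trélat and Zuazua [15] proved a local version for nonlinear problems. In both works the Hessian with respect to the control is invertible. Recently, Sun and Yuan [14] treated strongly convex costs without controllability.

Lou and Wang [7] allowed nonconvex control costs by passing to relaxed controls. They considered
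$$\dot x(t)=Ax(t)+\int_{\mathbb R^m}Bv\,\sigma(t)(dv),\qquad x(0)=x_0\in\mathbb R^n,$$
$$J_T(\sigma;x_0)=\int_0^T\Big(f(x(t))+\int_{\mathbb R^m}g(v)\,\sigma(t)(dv)\Big)dt,$$
where $\sigma$ is a measurable family of probability measures supported in a common compact set. We keep their names for the two problems.

**Problem $RP(x_0,T)$:** Minimize $J_T(\sigma;x_0)$.

**Problem $RQ$:** Minimize $f(x)+\int g\,d\theta$ over $x\in\mathbb R^n$ and compactly supported probability measures $\theta$ with $Ax+\int Bv\,\theta(dv)=0$.

Write $(\bar x_T,\bar\sigma_T)$ for an optimal pair and $\bar\psi_T$ for its adjoint. Write $(x^*,\theta^*)$ and $\psi^*$ for their static counterparts.

**Definition 1.1** (Exponential Turnpike Property). This property holds with exponent $\lambda>0$ if, for each bounded $X\subset\mathbb R^n$, there is $K$ such that
$$|\bar x_T(t)-x^*|+|\bar\psi_T(t)-\psi^*|\le Ke_\lambda(t),\qquad t\in[0,T],$$
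for all $T\ge1$, $x_0\in X$ and all optimal pairs.

**Definition 1.2** (Exact Turnpike Property). This property holds if, for each bounded $X$, there is $\tau$ such that $\bar x_T=x^*$ and $\bar\psi_T=\psi^*$ on $[\tau,T-\tau]$ for all $T\ge2\tau$, $x_0\in X$ and all optimal pairs.

The main result of [7], Theorem 6.5, asserts the exponential turnpike property with an unspecified exponent. It assumes that $(A,B)$ is controllable, $A$ is invertible, $f$ and $g$ are superlinear and $C^2$, and $f$ is strictly convex with $f_{xx}(x^*)>0$. The cases of singular $A$ and of nonconvex or degenerate $f$ are raised there as open problems.

To find the exponent, one has to face a singular problem. If $\theta^*$ is not a Dirac mass, the convex envelope of $g$ is affine along a segment through the mean of $\theta^*$, so there is no invertible Hessian. Singular linear-quadratic problems were reduced to regular ones by Willems, Kitapçı and Silverman [18]. Fliess, Lobry and Trélat [4] proved a turnpike theorem for semidefinite linear-quadratic problems with admissible endpoint conditions, in terms of characteristic roots. These results do not transfer by the usual linearization, since the controls need not be pointwise close to the steady control.

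Arrival in finite time is classical for Fuller's problem and its perturbations with a bounded scalar control [5, 8, 19]. It has also been obtained from nonsmooth tracking terms [6], and from costs designed for finite-time stabilization [17].

We take $f(x)=\varphi(Cx)$ and assume (H1)–(H3) of Section 2: controllability, observability, superlinearity, and a strict, nondegenerate supporting plane for $\varphi$. Neither $\varphi$ nor $g$ has to be convex, and $A$ is not assumed invertible. Let $\Delta$ be the determinant (2.2), and let $\lambda_*$ be the distance from its roots to the imaginary axis. The results are as follows.

1. If $C$ is injective and the envelope of $g$ satisfies a quadratic upper bound, the exponential turnpike property holds (Theorem 5.1). This contains [7, Theorem 6.5].
2. If, in addition, the envelope is twice differentiable at the steady control and $\Delta\not\equiv0$, the property holds for every $\lambda<\lambda_*$ and for no $\lambda>\lambda_*$. Under a flatness condition (H6), injectivity of $C$ can be dropped, provided that the state is measured modulo an explicit subspace (Theorem 5.2).
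3. If the envelope is twice differentiable, (H6) holds and $\Delta\not\equiv0$, the exact turnpike property is equivalent to $\Delta$ being constant (Theorem 6.1).

The first result is a short application of known methods. The other two are the main contribution, and I know of no earlier result of this kind for relaxed problems.

Section 2 linearizes the static problem, and Section 3 gives global bounds. Section 4 contains the local estimates. The turnpike theorems are proved in Sections 5 and 6, and are followed by examples and concluding remarks.

## 2. Relaxed optimization problem

Let $f(x)=\varphi(Cx)$ with $C\in\mathbb R^{d\times n}$. The letters $K$ and $c$ denote positive constants independent of $T$, of $x_0\in X$ and of the optimal pair. The following assumptions are in force throughout.

**(H1)** $(A,B)$ is controllable and $(A,C)$ is observable.

**(H2)** $\varphi\in C^2$, $g$ is continuous, and $\varphi(y)/|y|$ and $g(v)/|v|$ tend to $+\infty$ at infinity.

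**(H3)** There are a pair $(x^*,\theta^*)$, admissible for $RQ$, and a vector $\psi^*$ such that
$$\nabla f(x^*)+A^\top\psi^*=0,\qquad \operatorname{supp}\theta^*\subseteq\operatorname{argmin}\big(g+\langle\psi^*,B\,\cdot\rangle\big).$$
Moreover,
$$\Phi(y)=\varphi(Cx^*+y)-\varphi(Cx^*)-\langle\nabla\varphi(Cx^*),y\rangle$$
is positive for $y\ne0$, and $Q=\Phi_{yy}(0)$ is positive definite.

Then $(x^*,\theta^*)$ solves $RQ$. Under the hypotheses of [7, Theorem 6.5], these assumptions hold with $C=I_n$, by [7, Theorem 2.2].

Let $u^*$ be the mean of $\theta^*$, and put
$$\Gamma(v)=g(u^*+v)+\langle\psi^*,B(u^*+v)\rangle-\min\big(g+\langle\psi^*,B\,\cdot\rangle\big).$$
Denote by $G$ the convex envelope of $\Gamma$, and by $G^*$ its conjugate. Both are finite and nonnegative, $G$ is superlinear, and $G(0)=0$. We use three further assumptions when indicated.

**(H4)** $G(v)\le K|v|^2$ near $0$.

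**(H5)** $G(v)=\frac12\langle Rv,v\rangle+o(|v|^2)$ for a symmetric matrix $R\ge0$. We put $L=\ker R$.

**(H6)** In addition to (H5), $G$ vanishes on a neighborhood of $0$ in $L$, and $G(v)\ge c\langle Rv,v\rangle$ near $0$.

Clearly (H5) implies (H4). Translating $\theta^*$ shows that (H4) also holds whenever $g\in C^2$. The next lemma, proved in Appendix A, computes $R$ for costs with several wells.

**Lemma 2.1.** *Suppose that $g+\langle\psi^*,B\,\cdot\rangle$ attains its minimum exactly at affinely independent points $u_0,\dots,u_\nu$. Let $g$ be $C^2$ near these points, with $H_i=g_{uu}(u_i)>0$, and let $\theta^*=\sum\alpha_i\delta_{u_i}$ with all $\alpha_i>0$. Then (H5) and (H6) hold, with $L=\operatorname{span}\{u_i-u_0\}$ and*
$$\langle Rv,v\rangle=\min_{l\in L}\langle P^{-1}(v-l),v-l\rangle,\qquad P=\sum_i\alpha_iH_i^{-1}.$$

Under (H5), the linearized optimality system is
$$\dot x=Ax+Bu,\qquad\dot\psi=-A^\top\psi-C^\top QCx,\qquad Ru+B^\top\psi=0.\tag{2.1}$$
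Define
$$\Delta(s)=\det\begin{pmatrix}sI_n-A&0&-B\\ C^\top QC&sI_n+A^\top&0\\0&B^\top&R\end{pmatrix},\qquad\lambda_*=\inf\{|\operatorname{Re}s|:\Delta(s)=0\},\tag{2.2}$$
with $\inf\varnothing=+\infty$. Let $\mathcal S$ be the smallest subspace satisfying
$$BL\subseteq\mathcal S,\qquad A(\mathcal S\cap\ker C)\subseteq\mathcal S.$$
If $C$ is injective, then $\mathcal S=BL$.

Suppose that $\Delta\not\equiv0$. Then $L\cap\ker B=\{0\}$, and the pencil $\begin{pmatrix}sI_n-A&-B|_L\\C&0\end{pmatrix}$ is injective whenever $\Delta(s)\neq0$. For such a pencil, Morse's canonical form [9] provides linear maps $F:\mathbb R^n\to L$ and $\Theta:\mathbb R^d\to\mathbb R^n$, and bases of $\mathbb R^n$, $L$ and $\mathbb R^d$, with the following property. In coordinates $x=(\xi,z)$, where $z=(z_{i,j})$, $1\le i\le\nu=\dim L$, $1\le j\le r_i$, the system
$$\dot x=(A-BF-\Theta C)x+Bv,\qquad v\in L,\qquad y=Cx$$
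reads
$$\dot\xi=A_0\xi,\qquad\dot z_{i,j}=z_{i,j+1}\ \ (j<r_i),\qquad\dot z_{i,r_i}=v_i,\qquad y=(C_0\xi,z_{1,1},\dots,z_{\nu,1}).$$
It follows that $\mathcal S=\{\xi=0\}$. If $C$ is injective, all $r_i$ equal one. We write $\psi=(\pi,p)$ in the dual coordinates.

Now let $\dot x=Ax+Bu$ and $\dot\psi=-A^\top\psi-C^\top\eta$, with arbitrary $u$ and $\eta$. Put $y=Cx$ and $q=-B^\top\psi$. Split $u=u_L+w$ with $u_L\in L$ and $w\perp L$, and let $q_L$ be the orthogonal projection of $q$ on $L$. Then
$$\dot\xi=A_0\xi+\Theta_0y+B_0w,\qquad\dot z_{i,j}=z_{i,j+1}+a_{i,j}\ \ (j<r_i),\qquad\dot z_{i,r_i}=(u_L+Fx)_i+a_{i,r_i},\tag{2.3}$$
$$\dot p_{i,j}=-p_{i,j-1}+b_{i,j}\quad(j\ge2).\tag{2.4}$$
Here the $a_{i,j}$ are linear functions of $(y,w)$, while the $b_{i,j}$ and $p_{i,r_i}$ are linear functions of $q_L$. In particular, $(\xi,y,w)$ determines $(z,u)$ by differentiation, and $q_L\equiv0$ implies $p\equiv0$.

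**Lemma 2.2.** *Let (H5) hold and $\Delta\not\equiv0$.*

1. *The distributional solutions of (2.1) are exponential polynomials whose exponents are roots of $\Delta$. Every root occurs, and $\Delta$ is even.*
2. *Every solution has $p=0$. A solution vanishes identically if $y=w=0$ on an interval and $\xi=0$ at one point of it.*
3. *$\Delta$ is constant if and only if $\mathcal S=\mathbb R^n$.*
4. *If $e^{i\omega t}(x,\psi,u)$ is a nonzero solution with $\omega\in\mathbb R$, then $Cx=0$, $Ru=0$, $\psi=0$ and $x\neq0$. In particular, $\lambda_*>0$ if $C$ is injective.*

*Proof.* 1. Applying the adjugate matrix shows that $\Delta(d/dt)$ annihilates each component of a solution. A kernel vector at a root gives a solution. Evenness follows from
$$\Delta(s)=\det(sI_n-A)\det(sI_n+A^\top)\det\big(R+B^\top(-sI_n-A^\top)^{-1}C^\top QC(sI_n-A)^{-1}B\big).$$

2\. Since $q=Ru\perp L$, we have $p=0$. Under the stated conditions, (2.3) gives $x=0$ and $u=0$. Then $\psi=0$ by controllability.

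3\. If $\xi$ is absent, every solution has $\psi=0$, hence $y=w=0$, and so it vanishes. Otherwise, set $p=0$. The equations for the $p_{i,1}$ say that the last $\nu$ coordinates of $Qy+\Theta^\top\psi$ vanish. As $Q>0$, they determine the $z_{i,1}$ linearly from $(\xi,\pi)$. The equation $Rw=-B^\top\psi$ determines $w$. What remains is a linear differential equation for $(\xi,\pi)$. Each of its solutions extends to a solution of (2.1) by (2.3), so $\Delta$ has a root.

4\. The Hermitian product of the state and the adjoint is constant in time. Differentiating it gives $\langle QCx,Cx\rangle+\langle Ru,u\rangle=0$. Thus $Cx=0$ and $Ru=0$, and controllability gives $\psi=0$. If $x=0$, then $u\in L\cap\ker B=\{0\}$. ∎

## 3. Optimal relaxed control problems

By [7, Theorem 3.3], optimal pairs exist, and each satisfies
$$\dot{\bar\psi}_T=-A^\top\bar\psi_T-\nabla f(\bar x_T),\qquad\bar\psi_T(T)=0,\qquad\operatorname{supp}\bar\sigma_T(t)\subseteq\operatorname{argmin}\big(g+\langle\bar\psi_T(t),B\,\cdot\rangle\big).$$
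That theorem is stated for superlinear $f$, but its proof uses only that $f$ is $C^1$ and bounded below.

From now on we write
$$x=\bar x_T-x^*,\qquad\psi=\bar\psi_T-\psi^*,\qquad u=\int v\,\bar\sigma_T(dv)-u^*,$$
together with $y=Cx$, $\eta=\nabla\Phi(y)$ and $q=-B^\top\psi$. The translate of $\bar\sigma_T(t)$ by $-u^*$ is supported in $\operatorname{argmin}(\Gamma-\langle q(t),\cdot\rangle)$. Hence its $\Gamma$-cost is $G(u(t))$, and
$$\dot x=Ax+Bu,\qquad\dot\psi=-A^\top\psi-C^\top\eta,\qquad q\in\partial G(u).\tag{3.1}$$
Conversely, each bounded measurable $u$ is realized by a relaxed control with $\Gamma$-cost $G(u(t))$, by Carathéodory's theorem and measurable selection [2, Chapter IX].

Put $\ell=\Phi(y)+G(u)$. By (H3), the running cost equals $\ell-\langle\psi^*,\dot x\rangle$ plus a constant. Thus $(x,u)$ minimizes
$$\int_0^T\ell\,dt-\langle\psi^*,x(T)\rangle,$$
and it minimizes $\int\ell$ on each subinterval with its endpoints fixed. Under (H4), a point $a$ in a bounded set can be steered to $0$, or reached from $0$, in unit time with $|u|\le K|a|$ and cost at most $K|a|^2$.

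The first lemma adapts [7, Theorem 4.1].

**Lemma 3.1.** *There is $M$ such that, for $T\ge1$ and $x_0\in X$, we have $|x|+|\psi|+|u|\le M$ and $\int_0^T\ell\le M$. The supports of $\bar\sigma_T(t)$ are uniformly bounded.*

*Proof.* Steering to $0$ and staying there gives $\int_0^T\ell\le K+|\psi^*||x(T)|$. On a unit interval $I$, observability and superlinearity give, for any $\delta>0$,
$$\sup_I|x|\le K\int_I(|y|+|u|)\le\delta\int_I\ell+K_\delta.$$
Taking $\delta$ small bounds $\int_0^T\ell$, and then $x$ and $\int_I|u|$.

Consequently $u$, and with it $q\in\partial G(u)$, is bounded on a subset of $I$ of measure at least $1/2$. There is $c>0$ such that, for all unit vectors $e$,
$$\big|\{t\in[0,1]:|B^\top e^{-tA^\top}e|\le c\}\big|<1/2.$$
Otherwise a limit of such vectors would give an analytic function vanishing on a set of positive measure, contrary to controllability. Since $\eta$ is bounded, variation of constants now bounds $\psi$. The minimum condition and superlinearity bound the supports. ∎

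**Lemma 3.2.** *Assume either that (H4) holds and $C$ is injective, or that (H5) and (H6) hold and $\lambda_*>0$. Let $\delta>0$.*

1. *There are $h,\gamma>0$ such that any trajectory with $|x|,|u|\le M$ on $[t-h,t+h]$ and $\int_{t-h}^{t+h}\ell\le\gamma$ satisfies $|x(t)|\le\delta$.*
2. *There is $\tau$ such that every optimal trajectory satisfies $|x|\le\delta$ on $[\tau,T-\tau]$.*

*Proof.* 1. Otherwise, compactness and lower semicontinuity give a bounded trajectory on $\mathbb R$ with $y=0$, $G(u)=0$ and $x(0)\ne0$. This is impossible if $C$ is injective. Under (H6), convexity of $G$ gives
$$G(u)\ge c|w|^2\qquad\text{for }|u|\le M.\tag{3.2}$$
Hence $(x,0,u)$ is a bounded nonzero solution of (2.1), contradicting $\lambda_*>0$.

2\. Let $\delta'>0$. Since $\int_0^T\ell\le M$, part 1 gives times $t_1,t_2$, within a fixed distance of $0$ and $T$ respectively, at which $|x|\le\delta'$. Steering through $0$ shows that $\int_{t_1}^{t_2}\ell\le K\delta'^2$ for large $T$. Choose $\delta'$ with $K\delta'^2\le\gamma$, and apply part 1 again. ∎

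## 4. Local estimates

In this section we are in at least one of the following cases:

- **(a)** (H4) holds and $C$ is injective;
- **(b)** (H5) and (H6) hold, and $\Delta\not\equiv0$.

Fix $\delta_0>0$ such that $\Phi_{yy}\ge cI_d$ on $\{|y|\le\delta_0\}$. A *local extremal* is a solution of (3.1) with $|x|+|\psi|+|u|\le K$, for a fixed $K$, and $|y|\le\delta_0$. Along it, $x$ and $\psi$ are uniformly Lipschitz. As in Rockafellar [12], the pairing $\langle x,\psi\rangle$ is monotone:
$$D:=-\frac d{dt}\langle x,\psi\rangle=\langle y,\eta\rangle+\langle u,q\rangle=\langle y,\eta\rangle+G(u)+G^*(q)\ge0.\tag{4.1}$$
By (H4), $G^*(q)\ge c|q|^2$ on bounded sets. Therefore
$$|y|^2+|\eta|^2+|q|^2+G(u)+G^*(q)\le KD.$$
In case (b), flatness gives $G^*(q)\ge c|q_L|$. With (3.2), this yields
$$|w|^2+|q_L|\le KD.\tag{4.2}$$
It is essential that $q_L$ enters (4.2) to the first power.

For an interval $I$ with $|I|\ge1$, put
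$$N(I)^2=\int_ID\ \ \text{ if $C$ is injective},\qquad N(I)^2=\int_I(D+|\xi|^2)\ \ \text{ otherwise}.$$
We abbreviate $N=N(I)$ and $N_t=N((t-1,t+1))$. Norms are taken over $I$, and constants may depend on an upper bound for $|I|$. By observability of $(A^\top,B^\top)$, used for adjoints in the same way in [3],
$$\|\psi\|_\infty^2+\|\dot\psi\|_2^2\le K\int_ID.\tag{4.3}$$
In case (b), (2.3), (2.4) and (4.2) also give
$$\|\xi\|_\infty+\|\dot\xi\|_2+\|a_{i,j}\|_2\le KN,\qquad\|b_{i,j}\|_1+\|p_{i,r_i}\|_1\le KN^2.\tag{4.4}$$
When working on one chain, we omit the index $i$.

**Lemma 4.1.** *Let $\kappa=2^{-n}$. Then $\|x\|_\infty\le KN^\kappa$. If (H5) holds and $\Delta\not\equiv0$, then for $\zeta\in C_c^\infty(I)$,*
$$\Big|\int\zeta\langle z,p\rangle\Big|\le K\|\zeta\|_{C^n}\big(N\|p\|_\infty+N^{2+\kappa}\big).\tag{4.5}$$
*In case (b), moreover, $|\int\zeta z_jp_{j-1}|\le K\|\zeta\|_{C^n}N^2$ for $2\le j\le r$.*

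*Proof.* For the first claim we may assume $N\le1$. As $y$ is Lipschitz, $\|y\|_\infty\le KN^{2/3}$. In case (a) we have $|x|\le K|y|$, and both claims follow.

Consider case (b). Suppose that $\|z_j\|_\infty\le KN^\beta$ with $0<\beta\le1$ and $j<r$. Averaging $z_{j+1}=\dot z_j-a_j$ over intervals of length $h\le1$ gives
$$\|z_{j+1}\|_\infty\le K\big(h+N^\beta/h+Nh^{-1/2}\big).$$
Taking $h=N^{\beta/2}$ bounds this by $KN^{\beta/2}$. The first claim follows by induction.

For $j\ge2$, integration by parts gives
$$\int\zeta z_jp_l=-\int\zeta'z_{j-1}p_l-\int\zeta z_{j-1}\dot p_l-\int\zeta a_{j-1}p_l.\tag{4.6}$$
The last term is $O(N\|p\|_\infty)$. If $l\ge2$, then (2.4) and (4.4) turn the middle term, with its sign, into
$$\int\zeta z_{j-1}p_{l-1}+O(\|x\|_\infty N^2).$$
Since $\int\zeta z_1p_l=O(N\|p\|_\infty)$, induction on $j$ bounds every $\int\zeta z_jp_l$ with $j\le l$ by the right side of (4.5). For $l=j-1$, the same recursion ends with $\int\zeta z_1\dot p_1$, which is $O(N^2)$ by (4.3). ∎

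The next estimate uses difference quotients, as in elliptic regularity theory.

**Lemma 4.2.** *If $I'$ is a compact interval in the interior of $I$, then*
$$\|\dot y\|_{L^2(I')}+\|y\|_{L^\infty(I')}\le K_{I',I}\,N(I).$$

*Proof.* Write $\delta_hx=x(\cdot+h)-x$. By monotonicity of $\partial G$,
$$-\frac d{dt}\langle\delta_hx,\delta_h\psi\rangle=\langle\delta_hy,\delta_h\eta\rangle+\langle\delta_hu,\delta_hq\rangle\ge c|\delta_hy|^2.$$
Take $\chi\in C_c^\infty(I)$ equal to $1$ on $I'$, and put $\zeta=2\chi\chi'$. Multiply by $\chi^2/h^2$, integrate, and let $h\to0$. This gives
$$c\int\chi^2|\dot y|^2\le\int\zeta\langle Ax,\dot\psi\rangle-\int\zeta\langle u,\dot q\rangle.\tag{4.7}$$
Since $u\in\partial G^*(q)$, we have $\langle u,\dot q\rangle=\frac d{dt}G^*(q)$ almost everywhere. So the last term, with its sign, equals $\int\zeta'G^*(q)=O(N^2)$. In case (a), the first term on the right is also $O(N^2)$, by (4.3).

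In case (b), we have
$$\langle Ax,\dot\psi\rangle=\langle A_0\xi,\dot\pi\rangle+\langle\Theta y,\dot\psi\rangle+\sum_i(Fx)_i\,\dot p_{i,r_i}+\sum_i\sum_{j<r_i}z_{i,j+1}\,\dot p_{i,j}.$$
The first two terms contribute $O(N^2)$. So does the third, after an integration by parts, because $x$ and $\dot x$ are bounded and $\|p_{i,r_i}\|_1\le KN^2$.

For the last sum, put $Z_j=\int\zeta\dot z_j\dot p_j$ for $j<r$. Then $\int\zeta z_{j+1}\dot p_j=Z_j+O(N^2)$. For $j\ge2$, (2.4) and Lemma 4.1 give
$$Z_j=\int\zeta'z_jp_{j-1}+\int\zeta z_j\dot p_{j-1}+O(N^2)=Z_{j-1}+O(N^2).$$
Finally, $|Z_1|\le KN\|\chi\dot y\|_2$. Thus (4.7) yields $\|\chi\dot y\|_2\le KN$ in both cases, and the uniform bound follows. ∎

For a solution of (2.1), define $\hat N(I)$ as $N(I)$, with $D$ replaced by $\langle Qy,y\rangle+\langle Ru,u\rangle$. By Lemma 2.2, this is a norm on the finite-dimensional space of solutions.

**Lemma 4.3.** *Assume also (H5) and $\Delta\not\equiv0$. Let $\mathcal I$ be $\mathbb R$ or $(0,\infty)$, and let $\varepsilon_k\to0$. Let $(x_k,\psi_k,u_k)$ be local extremals such that, for each bounded interval $I\subset\mathcal I$ with $|I|\ge1$ and all large $k$, they are defined on $I$ and satisfy $N^{(k)}(I)\le K_I\varepsilon_k$.*

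*Then a subsequence of $(x_k,\psi_k,u_k)/\varepsilon_k$ converges in distributions to a solution $(\hat x,\hat\psi,\hat u)$ of (2.1). The convergence of $(y_k,\xi_k,\psi_k)/\varepsilon_k$ is locally uniform, and $N^{(k)}(I)/\varepsilon_k\to\hat N(I)$ whenever $\bar I\subset\mathcal I$.*

*Proof.* We drop the index $k$.

**Step 1. Compactness.** By (4.3), (4.4) and Lemma 4.2, $(y,\xi,\psi)/\varepsilon$ is bounded in $H^1_{loc}$. Also, $w/\varepsilon$ is bounded in $L^2_{loc}$. In case (b), this is (4.2). In case (a), it follows from Lemma 4.2 and
$$|u|^2\le K\big(G(u)+|Bu|^2\big),\qquad|u|\le M,\tag{4.8}$$
which holds by $R+B^\top B>0$ and convexity. Pass to a subsequence. By (2.3), $(x,u)/\varepsilon$ converges in distributions. Since $\eta/\varepsilon\to Q\hat y$, the limit satisfies the first two equations of (2.1).

**Step 2. Convergence of $D$.** For $v\in L$, Fenchel's inequality at $\pm\varepsilon v$ gives
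$$|\langle q,v\rangle|/\varepsilon\le G^*(q)/\varepsilon^2+o(1).$$
Hence $\int_I|\langle\hat q,v\rangle|$ is bounded independently of $v\in L$. So $\hat q\perp L$ and $\hat p=0$. By (4.5), $\langle z,p\rangle/\varepsilon^2\to0$ in distributions. Therefore
$$D/\varepsilon^2\to-\frac d{dt}\langle\hat\xi,\hat\pi\rangle=\langle Q\hat y,\hat y\rangle+\langle\hat w,\hat q\rangle.\tag{4.9}$$
To justify the equality, mollify $(\hat x,\hat u)$, differentiate the pairing with $\hat\psi$, use $\hat p=0$ and $\hat q\perp L$, and remove the mollification. In particular, $\langle u,q\rangle/\varepsilon^2\to\langle\hat w,\hat q\rangle$.

**Step 3. The third equation.** We use Minty's argument. Fix $v\in\mathbb R^m$ and choose $q^v\in\partial G(\varepsilon v)$. By (H5) and the convergence of subgradients of convex functions [11, Theorem 24.5], $q^v/\varepsilon\to Rv$. Dividing $\langle u-\varepsilon v,q-q^v\rangle\ge0$ by $\varepsilon^2$ and passing to the limit gives
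$$\langle\hat w-v,\hat q-Rv\rangle\ge0.$$
For almost every $t$ this holds for all $v$. Letting $v$ approach $\hat w(t)$ from every direction gives $\hat q=R\hat w=R\hat u$.

Since $D\ge0$, (4.9) also gives convergence of its integrals over intervals. ∎

## 5. Exponential turnpike property

We begin with a result that needs no Hessian of the envelope.

**Theorem 5.1.** *Let (H1)–(H4) hold and let $C$ be injective. Then the exponential turnpike property holds, with an exponent that may be chosen separately for each bounded $X$.*

*Proof.* By Lemma 3.2, optimal triples are local extremals on $[\tau,T-\tau]$ for some $\tau$. We use the hole-filling argument. Put $E(s,t)=\int_s^tD$, which is uniformly bounded by (4.1). For $t-s\ge2$, averaging (4.1) and using (4.3) gives
$$E(s+1,t-1)\le\Big(\int_s^{s+1}+\int_{t-1}^t\Big)|\langle x,\psi\rangle|\le K\big(E(s,t)-E(s+1,t-1)\big).$$
Thus $E(s+1,t-1)\le\frac K{K+1}E(s,t)$, and iteration gives $N_t\le Ke_\lambda(t)$ for some $\lambda>0$. Lemma 4.2 and (4.3) give the estimate on $[\tau+1,T-\tau-1]$. Lemma 3.1 covers the remaining times.

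The exponent can in fact be taken independent of $X$. Indeed, fix $X$ and apply Lemma 3.2 with $\delta$ small. Then (4.1) and (4.3) give $|x|+|\psi|\le1$ away from the endpoints, and $u\in\partial G^*(q)$ is bounded there independently of $X$. So is the constant $K$ in the hole-filling inequality. ∎

**Remark.** The last step in the proof of [7, Theorem 6.5] splits $A$ into stable and antistable blocks. This requires that $A$ have no imaginary eigenvalue, which is more than invertibility. Theorem 5.1 requires neither condition.

Under (H5), put
$$\rho_T(t)=|C(\bar x_T(t)-x^*)|+\operatorname{dist}(\bar x_T(t)-x^*,\mathcal S)+|\bar\psi_T(t)-\psi^*|.$$
If $C$ is injective, $\rho_T$ is equivalent to $|\bar x_T-x^*|+|\bar\psi_T-\psi^*|$. We now state the main theorem.

**Theorem 5.2.** *Let (H1)–(H3) and (H5) hold, and let $\Delta\not\equiv0$. Assume that $C$ is injective or that (H6) holds.*

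1. *If $0<\lambda<\lambda_*$ and $X$ is bounded, there is $K$ such that*
$$\rho_T(t)\le Ke_\lambda(t),\qquad|\bar x_T(t)-x^*|\le Ke_{\lambda/2^n}(t),\qquad t\in[0,T],$$
*for all $T\ge1$, $x_0\in X$ and all optimal pairs.*
2. *If $\lambda>\lambda_*$, there are initial states $x_0$ arbitrarily close to $x^*$ such that, for every choice of optimal pairs,*
$$\sup_{t\in[0,T]}\frac{\rho_T(t)}{e_\lambda(t)}\to+\infty\qquad\text{as }T\to+\infty.$$

*In particular, if $C$ is injective, the exponential turnpike property holds for all $\lambda\in(0,\lambda_*)$ and for no $\lambda>\lambda_*$.*

*Proof.* We combine rescaling with a Liouville property, in the manner of Simon [13].

**Step 1. The upper bound.** Choose $\tau$ as in Theorem 5.1. We claim that $N_t\le Ke_\lambda(t)$ on $[\tau+1,T-\tau-1]$.

Otherwise there are optimal triples, with horizons $T_k$, for which the maximum of $N_t/e_\lambda(t)$ tends to infinity. Let it be attained at $t_k$, and put $\varepsilon_k=N_{t_k}$. Since $N_t$ is bounded, both $t_k$ and $T_k-t_k$ tend to infinity. Lemma 3.2 and (4.1) give $\varepsilon_k\to0$. By maximality,
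$$N_{t_k+s}\le\varepsilon_ke^{\lambda|s|}.$$
Applied to the translates, Lemma 4.3 gives a solution of (2.1) on $\mathbb R$ with $\hat N_0=1$ and $\hat N_s\le e^{\lambda|s|}$. But every exponent of such a solution has real part of modulus at least $\lambda_*>\lambda$. Hence it vanishes, a contradiction.

Part 1 now follows from (4.3), (4.4) and Lemmas 3.1, 4.1 and 4.2.

**Step 2. Passage to an infinite horizon.** Let $\lambda>\lambda_*$. Decreasing $\lambda$, we may assume that no root of $\Delta$ has real part $-\lambda$. Choose a nonzero real solution
$$(x^\circ,\psi^\circ,u^\circ)=\operatorname{Re}(e^{s_0t}V),\qquad\operatorname{Re}s_0=-\lambda_*,$$
of (2.1), and take $x_0=x^*+\varepsilon x^\circ(0)$.

Suppose that part 2 fails. Then, for each small $\varepsilon>0$, we have $\rho_T\le K_\varepsilon e_\lambda$ along a sequence $T\to\infty$. Passing to the limit, locally uniformly for $(x,\psi)$ and weakly for $u$, gives a solution of (3.1) on $[0,\infty)$. It is bounded independently of $\varepsilon$, and
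$$x(0)=\varepsilon x^\circ(0),\qquad|y|+|\xi|+|\psi|\le K_\varepsilon e^{-\lambda t}.\tag{5.1}$$
For the finite-horizon triples, (4.1) gives $N_{T/2}\to0$. By Lemma 4.1, their states at $T/2$ tend to $0$. Comparison on $[0,T/2]$ and lower semicontinuity therefore show that
$$\int_0^\infty\ell\le\text{the cost of any trajectory from }\varepsilon x^\circ(0)\text{ to }0\text{ in finite time}.\tag{5.2}$$

**Step 3. The case $\lambda_*=0$.** By Lemma 2.2, $C$ is not injective, so (H6) holds. Moreover, $y^\circ=w^\circ=0$, and $(x^\circ,u^\circ)$ is periodic with $\xi^\circ\not\equiv0$. Fix a period of length at least one, and take $\varepsilon$ so small that $G(2\varepsilon u^\circ)=0$.

Let $h$ be a positive integer. On the period numbered $j=0,\dots,h-1$, follow $(1-j/h)\varepsilon(x^\circ,u^\circ)$, and add a correction of size $O(1/h)$ that steers $0$ to $-\varepsilon x^\circ(0)/h$. Since $G(v+v')\le\frac12G(2v)+\frac12G(2v')$, each period costs $O(h^{-2})$. The state reaches $0$ at total cost $O(1/h)$.

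By (5.2), $\ell=0$, so $y=w=0$. Now (2.3) gives $\xi=\varepsilon\xi^\circ$, which contradicts (5.1).

**Step 4. A bound proportional to $\varepsilon$.** From now on, $\lambda_*>0$. By (5.2), $\int_0^\infty\ell\le K\varepsilon^2$. As $y$ is Lipschitz, the limit triple is a local extremal on $[0,\infty)$ for small $\varepsilon$. By (4.1) and (4.3),
$$\int_0^\infty D=\langle x(0),\psi(0)\rangle\le K\varepsilon\Big(\int_0^1D\Big)^{1/2},\qquad\text{so}\qquad\int_0^\infty D\le K\varepsilon^2.$$
Using the equation for $\xi$ when $C$ is not injective, we get
$$N((0,t))\le K_t\,\varepsilon\qquad\text{for each }t\ge1.\tag{5.3}$$

We first show that $\Lambda_\varepsilon=\sup_{t\ge1}e^{\lambda t}N_t$ is finite. Test (4.1) with a cutoff supported in $(t-2,t+2)$ and equal to $1$ on $(t-1,t+1)$. With $\tilde N^2=N_{t-1}^2+N_{t+1}^2$, (4.5) and (5.1) give
$$N_t^2\le K_\varepsilon e^{-2\lambda t}+K_\varepsilon e^{-\lambda t}\tilde N+K\tilde N^{2+\kappa}.$$
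Since $N_t\to0$, for all large $t$ we obtain
$$N_t^2\le\tfrac14e^{-2\lambda}\big(N_{t-1}^2+N_{t+1}^2\big)+K_\varepsilon'e^{-2\lambda t}.$$
Multiply by $\min\{e^{2\lambda t},j\}$ and take the supremum over $t$. The resulting bound is independent of $j$, so $\Lambda_\varepsilon<\infty$.

Next we show that $\Lambda_\varepsilon\le K\varepsilon$ for small $\varepsilon$. Otherwise $\Lambda_\varepsilon/\varepsilon\to\infty$ along a sequence $\varepsilon\to0$. Choose $t_\varepsilon$ with $e^{\lambda t_\varepsilon}N_{t_\varepsilon}\ge\Lambda_\varepsilon/2$. Then $t_\varepsilon\to\infty$ by (5.3), and $N_{t_\varepsilon}\to0$ by Lemma 3.2(1). Moreover,
$$N_{t_\varepsilon+s}\le2e^{-\lambda s}N_{t_\varepsilon}.$$
Lemma 4.3 gives a nonzero solution of (2.1) that is $O(e^{-\lambda s})$ on all of $\mathbb R$. This would require a root with real part $-\lambda$, which we have excluded.

**Step 5. Identification of the limit.** Apply Lemma 4.3 on $(0,\infty)$ with the factors $\varepsilon$. We obtain a solution $(\hat x,\hat\psi,\hat u)$ of (2.1) that is $O(e^{-\lambda t})$ as $t\to+\infty$.

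We claim that $\hat\xi(0)=\xi^\circ(0)$. For $0<h<1$, (2.3) and (5.3) give
$$|\xi(h)-\xi(0)|\le K\varepsilon\sqrt h+K\Big|\int_0^hw\Big|.$$
In case (b), the last term is at most $K\varepsilon\sqrt h$, by (4.2).

In case (a), let $u_h$ be the mean of $u$ over $(0,h)$. Jensen's inequality gives $G(u_h)\le K\varepsilon^2/h$. For fixed $h$ we have $x(h)=O(\varepsilon)$, so the state equation gives $Bu_h=O(\varepsilon)$. Then $u_h=O(\varepsilon)$ by (4.8). By (H5),
$$\langle Ru_h,u_h\rangle\le K\varepsilon^2/h+o(\varepsilon^2),$$
and hence $|\int_0^hw|\le K\varepsilon\sqrt h+o(\varepsilon)$.

In both cases, $|\hat\xi(h)-\xi^\circ(0)|\le K\sqrt h$. This proves the claim.

The difference $(\tilde x,\tilde\psi,\tilde u)$ between the limit and $(x^\circ,\psi^\circ,u^\circ)$ is a decaying solution of (2.1), with $\tilde\xi(0)=0$ and $\tilde p=0$. Therefore
$$\int_0^\infty\big(\langle Q\tilde y,\tilde y\rangle+\langle R\tilde u,\tilde u\rangle\big)dt=\langle\tilde x(0),\tilde\psi(0)\rangle=0.$$
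By Lemma 2.2(2), the difference vanishes. Thus $\operatorname{Re}(e^{s_0t}V)=O(e^{-\lambda t})$, contradicting $\lambda>\lambda_*$. ∎

The relaxed controls converge as well. Let $d_1$ denote the Wasserstein distance of order one.

**Corollary 5.3.** *Let (H1)–(H3) and the hypotheses of Lemma 2.1 hold. Assume that $C$ is injective and $L\cap\ker B=\{0\}$. Then $\lambda_*>0$ and, for $0<\lambda<\lambda_*$ and $x_0\in X$,*
$$\int_t^{t+1}d_1(\bar\sigma_T(s),\theta^*)^2\,ds\le Ke_\lambda(t)^2,\qquad0\le t\le T-1.$$
*If $\nu\ge1$ and $T$ is large, no optimal relaxed control is an ordinary control.*

*Proof.* The computation in Lemma 2.2(4) shows that $\Delta$ has no imaginary root. By Step 1 above, Lemma 4.2 and (4.8), we have $\|u\|_{L^2(t,t+1)}\le Ke_\lambda(t)$.

For small $q$, the support of $\bar\sigma_T$ lies within $K|q|$ of the wells $u_i$. By affine independence, the masses near the wells differ from the $\alpha_i$ by at most $K(|u|+|q|)$. Thus $d_1(\bar\sigma_T,\theta^*)\le K(|u|+|q|)$. For larger $q$ the same bound follows from Lemma 3.1. This proves the estimate.

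If $\nu\ge1$, Dirac masses stay at a positive distance from $\theta^*$, which gives the last claim. ∎

## 6. Exact turnpike property

When $\lambda_*=+\infty$, Theorem 5.2 gives decay faster than any exponential. Under (H6), the error vanishes.

**Theorem 6.1.** *Let (H1)–(H3), (H5) and (H6) hold, and let $\Delta\not\equiv0$. The following are equivalent:*

1. *the exact turnpike property holds;*
2. *$\Delta$ is constant;*
3. *$\mathcal S=\mathbb R^n$.*

*If $C$ is injective, they are equivalent to $BL=\mathbb R^n$. Under the hypotheses of Lemma 2.1, they also imply $\bar\sigma_T(t)=\theta^*$ for almost every $t\in[\tau,T-\tau]$.*

*Proof.* Statements 2 and 3 are equivalent by Lemma 2.2. Statement 1 and Lemma 3.1 give $\rho_T\le K_\lambda e_\lambda$ for every $\lambda$. By Theorem 5.2(2), $\lambda_*=+\infty$, which is statement 2.

It remains to prove statement 1 when $\xi$ is absent. Then $x=z$, $\psi=p$ and $N(I)^2=\int_ID$.

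**Step 1. A superlinear bound on the adjoint.** Let $2\le|I|\le4$ and $0<N\le1$. By (4.3), $p$ oscillates by at most $KNh^{1/2}$ on intervals of length $h\le1$. Averaging and (4.4) give
$$\|p_r\|_\infty\le K\big(N^2/h+Nh^{1/2}\big).$$
For $h=N^{1/2}$, this is at most $KN^{5/4}$.

Suppose that $\|p_j\|_\infty\le KN^{1+\beta}$ with $0<\beta\le1$ and $j\ge2$. Averaging (2.4) gives
$$\|p_{j-1}\|_\infty\le K\big(N^{1+\beta}/h+N^2/h+Nh^{1/2}\big).$$
For $h=N^{\beta/2}$, this is at most $KN^{1+\beta/4}$. By induction,
$$\|p\|_\infty\le KN^{1+4^{-n}}.\tag{6.1}$$

**Step 2. Iteration.** Let $I_j=(t-1-2^{-j},t+1+2^{-j})$ and $E_j=\int_{I_j}D$. Choose $\chi\in C_c^\infty(I_j)$ with $\chi\ge0$, $\chi=1$ on $I_{j+1}$ and $\|\chi'\|_{C^n}\le K2^{j(n+1)}$. If $E_0\le1$, then (4.1), (4.5) and (6.1) give
$$E_{j+1}\le\int\chi'\langle z,p\rangle\le K\,b^jE_j^{1+\gamma},\qquad b=2^{n+1},\quad\gamma=\tfrac12\,4^{-n}.$$
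This is De Giorgi's recursion. If also $E_0\le K^{-1/\gamma}b^{-1/\gamma^2}$, induction gives $E_j\le b^{-j/\gamma}E_0\to0$.

By Lemma 3.2 and (4.1), both smallness conditions hold for all $t\in[\tau,T-\tau]$ once $\tau$ is large. Hence $N_t=0$ for these $t$. Lemma 4.1 and (4.3) give $x=\psi=0$, and (2.3) gives $u=0$.

Under the hypotheses of Lemma 2.1, $\bar\sigma_T(t)$ is then supported on the wells and has mean $u^*$. By affine independence, it equals $\theta^*$. ∎

## 7. Examples

**Example 7.1.** Let $n=m=1$, $A=B=C=1$, $f(x)=x^2$ and $g(u)=u^4-u^2$. This is [7, Example 7.3], where an exponential turnpike is obtained. Here $x^*=\psi^*=0$ and
$$\theta^*=\tfrac12\delta_{1/\sqrt2}+\tfrac12\delta_{-1/\sqrt2},\qquad R=0,\qquad\Delta=-2.$$
By Theorem 6.1, the state, the adjoint and the relaxed control equal their steady values outside two boundary layers of bounded length.

**Example 7.2.** Consider
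$$\dot x_1=x_2,\qquad\dot x_2=-ax_1+u,\qquad f(x)=(x_1-r)^2+\mu x_2^2,\qquad g(u)=(u^2-1)^2,$$
with $\mu\ge0$ and $|ar|<1$. Then $x^*=(r,0)$ and $\psi^*=0$, and $\theta^*$ has masses $(1\pm ar)/2$ at $\pm1$. We have $R=0$, and $\Delta$ is a nonzero multiple of $1-\mu s^2$.

If $\mu>0$, take $C=I_2$. The optimal exponent is $\mu^{-1/2}$, and the turnpike is not exact. This includes $a=0$, where $A$ is singular, and $a>0$, where its eigenvalues are imaginary.

If $\mu=0$, take $C=(1,0)$. Then $f$ is not strictly convex, yet the turnpike is exact. For $a=0$ this is an analogue of Fuller's problem.

**Example 7.3.** Let $n=m=2$, $A=0$, $B=C=I_2$, $f(x)=|x|^2/2$ and
$$g(u)=(u_1-1+\alpha)^2(u_1+\alpha)^2+\tfrac12h(u_1)u_2^2,$$
where $0<\alpha<1$, $h$ is smooth and $\inf h>0$. The measure $\theta^*$ has mass $\alpha$ at $(1-\alpha,0)$ and mass $1-\alpha$ at $(-\alpha,0)$. Lemma 2.1 and Theorem 5.2 give
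$$\lambda_*=\Big(\frac\alpha{h(1-\alpha)}+\frac{1-\alpha}{h(-\alpha)}\Big)^{1/2}.$$
Thus the exponent is set by the harmonic mean, with respect to $\theta^*$, of the curvatures at the wells.

## 8. Concluding remarks

Under the hypotheses of Theorem 5.2 and (H6), the polynomial $\Delta$ decides among three behaviors. An imaginary root rules out an exponential turnpike. If there are roots but none is imaginary, their distance to the imaginary axis is the optimal exponent for $\rho_T$. If there are no roots, the turnpike is exact.

Several questions remain. Assumption (H5) does not follow from smoothness of $g$: it can fail when $u^*$ lies on the edge of a flat piece of the envelope. In that case Theorem 5.1 still applies for injective $C$, but it does not identify the exponent. When $C$ is not injective, the components of the state in $\mathcal S\cap\ker C$ are only shown to decay with exponent $\lambda/2^n$, which we do not claim to be optimal. Finally, we make no assertion at the endpoint $\lambda=\lambda_*$.

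## Appendix A. Proof of Lemma 2.1

Put $v_i=u_i-u^*$ and $L=\operatorname{span}\{u_i-u_0\}$, and define $R$ by the stated formula. Then $\ker R=L$. The $v_i$ span $L$, and up to a factor their only linear relation is $\sum\alpha_iv_i=0$.

For small $q$, the maximizers of $\langle q,\cdot\rangle-\Gamma$ lie near the $v_i$. Hence
$$G^*(q)=\max_i\Big(\langle q,v_i\rangle+\tfrac12\langle H_i^{-1}q,q\rangle\Big)+o(|q|^2).\tag{A.1}$$

Fix $v\in\mathbb R^m$ and $q_1\perp L$. The numbers $\beta_i=\frac12\langle(P-H_i^{-1})q_1,q_1\rangle$ satisfy $\sum\alpha_i\beta_i=0$. So there is $q_2$ with $\langle q_2,v_i\rangle=\beta_i$ for all $i$. Using (A.1) at $q=\varepsilon q_1+\varepsilon^2q_2$ in Fenchel's inequality, we get
$$\liminf_{\varepsilon\to0^+}G(\varepsilon v)/\varepsilon^2\ge\langle q_1,v\rangle-\tfrac12\langle Pq_1,q_1\rangle.$$
The supremum of the right side over $q_1\perp L$ is $\frac12\langle Rv,v\rangle$.

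For the upper bound, let $l$ attain the minimum in the formula for $R$. Write $l=\sum\gamma_iv_i$ with $\sum\gamma_i=0$, and put $h_i=H_i^{-1}P^{-1}(v-l)$. Then
$$\sum\alpha_ih_i=v-l,\qquad\sum\alpha_i\langle H_ih_i,h_i\rangle=\langle Rv,v\rangle.$$
Place the masses $\alpha_i+\varepsilon\gamma_i$ at the points $v_i+\varepsilon h_i-\varepsilon^2\sum_j\gamma_jh_j$. For small $\varepsilon$ this is a probability measure with mean $\varepsilon v$ and $\Gamma$-cost $\frac12\varepsilon^2\langle Rv,v\rangle+o(\varepsilon^2)$.

Thus $G(\varepsilon v)/\varepsilon^2\to\frac12\langle Rv,v\rangle$. Pointwise convergence of finite convex functions is locally uniform [11, Theorem 10.8], which gives (H5).

Finally, $G$ vanishes on the convex hull of the $v_i$, which is a neighborhood of $0$ in $L$. By (A.1), $G^*(q)\le K|q|^2$ for small $q\perp L$. Fenchel's inequality then gives $G(v)\ge c\operatorname{dist}(v,L)^2$ near $0$. This proves (H6). ∎
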